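# The Cost of Superadditivity in Neural Representations of Integer Program Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anh-Nguyen, Huchette and Schaefer represent the value function of an integer program (IP) by a neural network (NN) that is superadditive by construction. We determine how large such networks must be for an explicit family: maximum $b$-matching on a series-parallel graph with loops and $3k+2$ vertices. The linear relaxation of this IP has a linear value function. On the domain of all non-negative integral right-hand sides, we show that 1) a bias-free network built from linear functions by non-negative combinations, round-downs and binary minima needs $2^k+\Theta(k)$ round-downs and $2^k+\Theta(k)$ minima, each bound holding at any depth and with unlimited use of the other operation, 2) if arbitrary non-decreasing superadditive activations with at most $r$ arguments are allowed, and all nodes take rational values, then at least $2^k/3^r$ activations are still needed, and 3) with positive bias terms, $O(k)$ round-downs and minima suffice. The lower bound of $2^k$ round-downs persists on a box of right-hand sides with $O(k)$-bit entries, where a ReLU network with $O(k^2)$ neurons is exact.

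## 1 Introduction

Superadditive functions play the role in integer programming that dual prices play in linear programming (LP). A non-decreasing superadditive function that dominates the objective on the columns of an IP bounds its optimal value for every right-hand side. Blair and Jeroslow [3] proved that the value function itself is a Chvátal-Gomory (CG) function, that is, a finite composition of linear functions, non-negative combinations, minima and round-downs.

Anh-Nguyen, Huchette and Schaefer [1] turned this theorem into two NN architectures. The first is a ReLU network whose size is exponential in the rank of the CG function. The second, called a CGNN, takes the minimum of finitely many blocks of round-down neurons. With non-negative weights it is always superadditive, so its validity as a bound can be checked on the columns alone. Chételat and Lodi [4] obtain the same guarantee with Gomory mixed-integer activations, and they suggest that other activations may work better. This leaves three natural ways to seek a smaller network: reuse intermediate values, place minima inside the network, or change the activation.

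Two lines of work already limit the size of CG representations. First, such a representation gives a cutting-plane proof for each right-hand side, so the exponential bounds of Pudlák [13], obtained through monotone real circuits, apply to IPs that have hard individual instances. Second, deleting the round-downs leaves a representation of the LP value function. Hertrich and Loho [7] and Hertrich and Stargalla [8] prove exponential lower bounds for representations of this kind, and the latter separate input-convex networks exponentially from unrestricted ones.

Neither approach applies when every instance has a short proof, the LP value function is linear, and the IP value function has a small monotone circuit. We show that superadditive networks can be exponentially large even then, and that the three modifications above do not prevent this.

### 1.1 Summary of Contributions

For each $k\ge2$ we consider a $b$-matching program with $m=3k+2$ rows, $8k+2$ columns, entries in $\{0,1,2\}$ and value function $z_k$. A *CG network* is an arbitrary bias-free circuit of CG operations with real weights, and its binary minima are called *pooling nodes*. A *superadditive network* may also use any non-decreasing superadditive activations that vanish at zero. It is *rational* if all its nodes take rational values. Table 1 collects our bounds, with $K=k2^{k+2}$.

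| Architecture | Domain | Least size needed for $z_k$ |
|---|---|---|
| CG network | $\mathbb Z^m_+$ | $2^k+\Theta(k)$ round-downs and $2^k+\Theta(k)$ pooling nodes |
| Rational superadditive network, arity at most $r\le m$ | $\mathbb Z^m_+$ | between $2^{k+1}/(3^r-1)$ and $2^{k-\lfloor (r-1)/3\rfloor}+O(k)$ activations |
| CG operations with biases | $\mathbb Z^m_+$ | $O(k)$ nodes |
| CG network | $\{0,\dots,K\}^m$ | at least $2^k$ round-downs |
| ReLU network with skip connections | $\{0,\dots,K\}^m$ | $O(k^2)$ neurons |

Table 1: Sizes of exact representations of $z_k$.

**Pooling Theorem.** Every CG network that represents $z_k$ on $\mathbb Z^m_+$ has at least $2^k+k+1$ round-down nodes and at least $2^k+k$ pooling nodes. A single network meets both bounds up to an additive $O(k)$.

The theorem follows from a lattice criterion that applies to any packing IP with a linear LP value function. Since $z_k$ has rank $\rho=k+O(\log k)$, it shows that the trivial bound of $2^\rho$ operations is tight up to a factor polynomial in $\rho$. It also bears on the Block Representation Theorem as announced in the introduction of [1], which speaks of $O(\rho)$ layers with a number of neurons per layer independent of $\rho$. For CG networks, that number must be exponential in $m$. The formal statement [1, Theorem 3] asserts only finiteness and is not contradicted.

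**Activation Theorem.** If a rational superadditive network represents $z_k$ on $\mathbb Z^m_+$ with activations of arities $r_1,\dots,r_N$, then $\sum_j(3^{r_j}-1)/2\ge2^k$. Sums and minima are not counted.

In rational networks, therefore, no choice of univariate activations saves more than $O(k)$ neurons over the round-down, and exponentially many are needed even at arity $m/5$. Both lower bounds hold for a weaker task than representation: the network need only equal the LP bound where that bound is exact, and fall below it elsewhere.

Positive biases preserve monotonicity but give up superadditivity, and they reduce the size to $O(k)$. This separates CG functions exponentially from their affine counterparts, which are studied by Basu et al. [2]. In the homogeneous setting of [7, 8], by contrast, biases are of no use.

Our arguments borrow three ideas. Passing to the lattice generated by the columns on a face is the idea behind group relaxations [6, 9]. Selecting one input of every minimum is the parse-tree method of Jerrum and Snir [10]. The proof for bounded domains follows the method of Chvátal, Cook and Hartmann [5] of tracking points that survive each round of cuts.

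Section 2 describes how an integrality gap propagates through a network and introduces the matching programs. Section 3 proves the Pooling Theorem and treats biases and bounded domains. Section 4 proves the Activation Theorem.

## 2 Structural Results

On some faces of the orthant, a parity obstruction keeps the IP below its relaxation however large the right-hand side becomes. In this section we locate the nodes at which a network can first register such an obstruction.

### 2.1 Preliminaries

Let $A\in\mathbb Z_+^{m\times n}$ have no zero column, let $c\in\mathbb Q^n$, and define
$$z(\beta):=\max\{c^Tx \mid Ax\le\beta,\ x\in\mathbb Z^n_+\},\qquad \beta\in\mathbb Z^m_+ .$$
We write $z_{LP}$ for the value function of the LP relaxation. For a set $U$ of rows, $\beta(U):=\sum_{v\in U}\beta_v$, and $\mathbb Z^U$ and $\mathbb Q^U$ denote the integral and rational vectors supported on $U$. A function $g$ is *superadditive* if $g(\beta+\beta')\ge g(\beta)+g(\beta')$ for all $\beta,\beta'$ in its domain.

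**Definition 1 (Superadditive network).** *A superadditive network is a finite sequence of nodes, each computing a function $\mathbb Z^m_+\to\mathbb R$. The last node is the output. Every node has one of the following forms, where the inputs $h_i$ are earlier nodes:*

1. *a linear node $\lambda^T\beta$, with $\lambda\in\mathbb R^m$ of arbitrary signs;*
2. *a sum node $\sum_i w_ih_i$, with real weights $w_i>0$;*
3. *a pooling node $\min\{h_1,h_2\}$;*
4. *an activation node $\varphi(h_1,\dots,h_r)$ of arity $r$. Here $\varphi$ is real-valued, non-decreasing and superadditive on an additively closed subset of $\mathbb R^r$ that contains all values of $(h_1,\dots,h_r)$, and $\varphi(0)=0$.*

*Different nodes may use different activations. The network is* rational *if every node takes only rational values. It is a* CG network *if every activation is $\lfloor\cdot\rfloor$.*

A CGNN of [1] with $N$ blocks and non-negative weights is a CG network with $N-1$ pooling nodes. The *rank* of a function on $\mathbb Z^m_+$ is the least depth of a formula for it that has linear leaves and uses round-downs, binary minima and binary non-negative combinations. A formula of depth $\rho$ contains fewer than $2^\rho$ operations. After a change of sign convention, a neuron of [4] is an activation of arity two, applied to the positively and the negatively weighted parts of its input.

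By induction, every node is superadditive and vanishes at $0$. For an activation node $g=\varphi(h_1,\dots,h_r)$ and a finite, possibly empty, list of points $\beta^j\in\mathbb Z^m_+$, we also have
$$\sum_j h_i(\beta^j)\le h_i(\beta)\ \text{ for all } i\quad\Longrightarrow\quad \sum_j g(\beta^j)\le g(\beta). \tag{1}$$

**Assumption (Linear relaxation).** Throughout, $z_{LP}$ is linear on $\mathbb R^m_+$.

For a set $U$ of rows, let
$$M_U:=\{\beta\in\mathbb Z^U_+\mid z(\beta)=z_{LP}(\beta)\},\qquad L_U:=M_U-M_U .$$
Since $z$ is superadditive and bounded above by the linear function $z_{LP}$, the set $M_U$ is closed under addition, and $L_U$ is a lattice. By clearing denominators in LP solutions, we fix an integer $d\ge1$ with $z(de_v)=z_{LP}(de_v)$ for every row $v$. Thus $de_v\in M_U$ for all $v\in U$.

**Definition 2 (Gap detection).** *A network with output $f$* detects the gap *of $z$ if, for every $\beta\in\mathbb Z^m_+$, we have $f(\beta)=z_{LP}(\beta)$ when $z(\beta)=z_{LP}(\beta)$, and $f(\beta)<z_{LP}(\beta)$ otherwise.*

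A network that represents $z$ detects the gap. If $f\ge z$ improves on the LP bound wherever improvement is possible, by any amount, then $\min\{f,z_{LP}\}$ also detects it.

### 2.2 Additive and Deficient Nodes

To each node $g$ we attach the linear function
$$\ell_g(\beta):=\frac1d\sum_v\beta_v\,g(de_v).$$
This function does not depend on a choice of face, which will allow us to compare different faces.

**Definition 3.** *A node $g$ is* $U$-additive *if $g(\mu+\nu)=g(\mu)+g(\nu)$ for all $\mu,\nu\in M_U$. For $\gamma\in\mathbb Z^U_+$, it is* $(U,\gamma)$-deficient *if it is $U$-additive and $g(\gamma+\mu)<\ell_g(\gamma+\mu)$ for every $\mu\in M_U$.*

In the rest of this subsection we fix $U$ and $\gamma$ and omit them from these terms.

**Lemma 1.** *If $g$ is additive, then $g\le\ell_g$ on $\mathbb Z_+^U$, with equality on $M_U$. If equality holds at $\beta\in\mathbb Z^U_+$, it holds on all of $\beta+M_U$.*

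*Proof.* For $\beta\in\mathbb Z^U_+$, additivity gives $g(d\beta)=\sum_v\beta_vg(de_v)=d\,\ell_g(\beta)$. Superadditivity gives $d\,g(\beta)\le g(d\beta)$, and this is an equality if $\beta\in M_U$. The last claim follows from $g(\beta+\mu)\ge g(\beta)+g(\mu)$. ∎

**Lemma 2.** *In any superadditive network the following hold.*

*(a) No linear node is deficient.*

*(b) If a sum node is additive, so are all its inputs. If it is deficient, so is one of its inputs.*

*(c) If a pooling node is additive, so is one of its inputs. If it is deficient, so is one of its inputs.*

*(d) If $g=\lfloor h\rfloor$ is additive, then $h$ is additive and $\ell_g$ is integer-valued on $L_U$. If $g$ is deficient and $h$ is not, then $\ell_g(\gamma)\notin\mathbb Z$.*

*(e) If the network detects the gap and $\gamma\notin L_U$, then its output is deficient.*

*Proof.* (a) A linear node satisfies $g=\ell_g$.

(b) For $\mu,\nu\in M_U$, the numbers $h_i(\mu+\nu)-h_i(\mu)-h_i(\nu)$ are non-negative and have a vanishing positive combination, so they are all zero. If no input is deficient, choose $\mu_i\in M_U$ with $h_i=\ell_{h_i}$ at $\gamma+\mu_i$. By Lemma 1, all these equalities hold at $\gamma+\sum_i\mu_i$. Hence $g=\ell_g$ at that point.

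(c) Let $g=\min\{h_1,h_2\}$ be additive. Call $h_i$ *slack* if $h_i(\nu_i)>g(\nu_i)$ for some $\nu_i\in M_U$. If both inputs were slack, both would exceed $g(\nu_1)+g(\nu_2)=g(\nu_1+\nu_2)$ at $\nu_1+\nu_2$, which is impossible. An input that is not slack agrees with $g$ on $M_U$. It is therefore additive, with $\ell_{h_i}=\ell_g$ on $\mathbb Z^U$.

Suppose that neither input is deficient. We claim that for each $i$ there is $\mu_i\in M_U$ with $h_i\ge\ell_g$ on $\gamma+\mu_i+M_U$. If $h_i$ is not slack, this follows from Lemma 1. If it is slack, then for $\mu\in M_U$ and $l\in\mathbb Z_+$,
$$(h_i-\ell_g)(\gamma+l\nu_i+\mu)\ \ge\ (h_i-\ell_g)(\gamma)+l\,\big(h_i(\nu_i)-g(\nu_i)\big),$$
so $\mu_i=l\nu_i$ works for large $l$. Thus $g\ge\ell_g$ at $\gamma+\mu_1+\mu_2$, and $g$ is not deficient.

(d) For $\mu\in M_U$ and every $l\ge1$,
$$l\,h(\mu)\le h(l\mu)<g(l\mu)+1=l\,g(\mu)+1 .$$
Hence $h=g$ on $M_U$, so $h$ is additive and $\ell_h=\ell_g$ on $\mathbb Z^U$. As $\ell_g=g$ is integer-valued on $M_U$, it is integer-valued on $L_U$. If $h$ is not deficient, then $h(\gamma+\mu)=\ell_g(\gamma+\mu)$ for some $\mu\in M_U$. If $g$ is deficient, this number exceeds its round-down. Since $\ell_g(\mu)\in\mathbb Z$, we get $\ell_g(\gamma)\notin\mathbb Z$.

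(e) The output $f$ equals $z_{LP}$ on $M_U$, so it is additive, and $\ell_f=z_{LP}$. For $\mu\in M_U$ we have $\gamma+\mu\notin M_U$, and therefore $f(\gamma+\mu)<z_{LP}(\gamma+\mu)$. ∎

### 2.3 A Family of Matching Programs

Let $k\ge2$ and $[k]:=\{1,\dots,k\}$. The graph $G$ has vertex set $V=\{s,t\}\cup\{p_i,u_i,q_i\mid i\in[k]\}$. For each $i$ it contains the triangle on $p_i,u_i,q_i$ and the edges $sp_i$ and $q_it$. It also has a loop at every vertex. Apart from the loops, $G$ is series-parallel.

The matrix $A$ has a column $e_v+e_w$ for every non-loop edge $vw$ and a column $2e_v$ for every loop. All objective coefficients are $1$. We denote the value function by $z_k$.

**Lemma 3.** *For this program, $z_{LP}(\beta)=\beta(V)/2$, and we may take $d=2$. The set $M_U$ is generated by the columns of the induced subgraph $G[U]$. The lattice $L_U$ consists of the vectors in $\mathbb Z^U$ whose sum on every component of $G[U]$ is even.*

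*Proof.* Each column has sum $2$, so a feasible $x$ has value at most $\beta(V)/2$, with equality exactly when $Ax=\beta$. The loops attain this bound in the relaxation, which gives the first three claims. Every column of $G[U]$ has even sum on each component. Conversely, $L_U$ contains $2\mathbb Z^U$, and the columns along a path from $v$ to $w$ add up to $e_v+e_w$ modulo $2\mathbb Z^U$. ∎

The following faces will be used in all our lower bounds. For $S\subseteq[k]$, let
$$U_S:=\{s,t,u_1,\dots,u_k\}\cup\{p_i\mid i\in S\}\cup\{q_i\mid i\notin S\},$$
and abbreviate $M_S:=M_{U_S}$ and $L_S:=L_{U_S}$. The graph $G[U_S]$ has two components. One is $C_S:=\{s\}\cup\{p_i,u_i\mid i\in S\}$, and the other contains $t$. Hence
$$\gamma^*:=e_s+e_t\notin L_S .$$
Each vertex $u_i$ belongs to every $U_S$, and $S$ decides which component it joins.

For upper bounds we use the Tutte–Berge formula for $b$-matchings [12, Theorem 31.1]. In a graph with a loop at every vertex, it states that the value function equals
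$$\min_{X\subseteq V}\tau(X),\qquad \tau(X):=\beta(X)+\sum_{C}\lfloor\beta(C)/2\rfloor, \tag{2}$$
where $C$ ranges over the components that remain after deleting $X$. In particular, each single value of $z_k$ is certified by at most $k+2$ unnested round-downs.

Let $z_k^+$ be the value function after adding the edge $st$ to $G$. Define
$$\Lambda_i:=\min\Big\{\tfrac12(\beta_{p_i}+\beta_{u_i}+\beta_{q_i}),\ \beta_{p_i}+\beta_{q_i}+\lfloor\beta_{u_i}/2\rfloor\Big\},$$
$$T_S:=\lfloor\beta(C_S)/2\rfloor+\tfrac12\beta_t+\sum_{i\in S}\beta_{q_i}+\sum_{i\notin S}\big(\Lambda_i+\tfrac12\beta_{p_i}\big).$$

**Proposition 1.** *The function $z_k^+$ has a CG formula of size $O(k)$ and depth $O(\log k)$ with non-negative weights. On $\mathbb Z^m_+$,*
$$z_k=\min\Big\{z_k^+,\ \big\lfloor\min_{S\subseteq[k]}T_S\big\rfloor\Big\}. \tag{3}$$

*Proof.* Apply (2) to $G+st$ and fix $Y=X\cap\{s,t\}$. Let $X_i$ and $D_i$ be the parts of the $i$-th triangle inside and outside $X$. If $D_i$ has a neighbor in $\{s,t\}\setminus Y$, it joins the single component containing that set, and we put $\psi_i:=\beta(D_i)/2$. Otherwise $D_i$ is empty or is itself a component, and we put $\psi_i:=\lfloor\beta(D_i)/2\rfloor$. The case depends only on $Y$ and $X_i$. Therefore
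$$z_k^+=\min_{Y}\Big\{\beta(Y)+\Big\lfloor\tfrac12\beta(\{s,t\}\setminus Y)+\sum_{i}\min_{X_i}\big(\beta(X_i)+\psi_i\big)\Big\rfloor\Big\}.$$
There are four choices of $Y$ and eight choices of each $X_i$, which proves the first claim.

Clearly $z_k\le z_k^+$. Each $T_S$ is non-decreasing and superadditive, and it is at least $1$ on every column:

- columns inside $C_S$ receive $1$ from the first term, and $2e_t$ receives $1$ from the second;
- for $i\in S$, columns containing $q_i$ receive at least $1$ from the third term;
- for $i\notin S$, columns inside the $i$-th triangle have $\Lambda_i=1$, while $sp_i$ and $q_it$ each receive $\frac12+\frac12$.

Hence $z_k\le T_S$. Since $z_k$ is integer-valued, it is at most the right-hand side of (3).

For the reverse inequality, fix $\beta$ and let $X$ be an inclusion-minimal minimizer of $\tau$ in $G$. Unless $s$ and $t$ lie in two different components of $G-X$, adding $st$ does not change $\tau(X)$, and $z_k^+(\beta)\le z_k(\beta)$. So assume that they do.

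Every $v\in X$ lies in a triangle and is adjacent to at most two components of $G-X$. Removing $v$ from $X$ thus changes $\tau$ by at most $\lfloor(\beta_v+2)/2\rfloor-\beta_v$, which is non-positive if $\beta_v\ge1$. By minimality, $\beta$ vanishes on $X$.

Let $S:=\{i\mid p_i\notin X\}$. As $X$ separates $s$ from $t$, it contains $q_i$ for all $i\in S$. The components of $G-X$ are $C_S\setminus X$, the component of $t$, and the singletons $\{u_i\}$ with $p_i,q_i\in X$ and $u_i\notin X$. For $i\notin S$ we have $\Lambda_i\le\lfloor\beta_{u_i}/2\rfloor$ if $q_i\in X$, and $\Lambda_i\le(\beta_{u_i}+\beta_{q_i})/2$ otherwise. These inequalities give $\lfloor T_S(\beta)\rfloor\le\tau(X)=z_k(\beta)$. ∎

## 3 Pooling Theorem for the IP Value Function

We first give a criterion for any IP that satisfies our assumption. Each face in the criterion forces its own round-down node, and each pooling node supplies only one degree of freedom for switching between these nodes.

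**Theorem 1.** *Suppose that $z_{LP}$ is linear on $\mathbb R^m_+$. Let $U_1,\dots,U_N$ be sets of rows, and let $\gamma^i\in\mathbb Z_+^{U_i}$ satisfy*
$$\gamma^i\notin L_{U_i}\ \text{ for all } i,\qquad \gamma^i\in L_{U_i}+L_{U_j}\ \text{ for all } i<j .$$
*Then every CG network that detects the gap of $z$ has at least $N$ round-down nodes and at least $N-1$ pooling nodes.*

*Proof.* Fix $j$. At each pooling node select one input, using Lemma 2(c). Select a $(U_j,\gamma^j)$-deficient input if the node is deficient, a $U_j$-additive input if it is merely additive, and either input otherwise.

We define a non-negative vector $y^j$, indexed by the nodes, by working backwards from the output. The output has value $1$, and the value of any other node is the total amount passed to it. A sum node of value $y$ passes $w_iy$ to its $i$-th input. A round-down node passes its value to its input, and a pooling node passes its value to the selected input. By Lemma 2 and backward induction,
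$$y^j(g)>0\quad\Longrightarrow\quad g\text{ is }U_j\text{-additive}. \tag{4}$$

The output is deficient. Starting there, move to a deficient input that receives a positive amount, for as long as this is possible. By Lemma 2(a)–(c), the walk ends at a deficient round-down node $g_j$ whose input is not deficient. Thus $y^j(g_j)>0$, and $\ell_{g_j}(\gamma^j)\notin\mathbb Z$ by Lemma 2(d).

Let $i<j$. If $y^j(g_i)>0$, then by (4) the node $g_i$ is both $U_i$-additive and $U_j$-additive. By Lemma 2(d), $\ell_{g_i}$ is then integer-valued on $L_{U_i}+L_{U_j}$, which contains $\gamma^i$. This is a contradiction, so $y^j(g_i)=0$. The matrix $(y^j(g_i))_{i,j}$ is therefore triangular with positive diagonal. It follows that $g_1,\dots,g_N$ are distinct and that $y^1,\dots,y^N$ are linearly independent.

Finally, let $P$ be the number of pooling nodes. For $\alpha=(\alpha_0,\dots,\alpha_P)\in\mathbb R^{P+1}$, run the backward procedure with two changes: the output has value $\alpha_0$, and the $l$-th pooling node, when its value is $y$, passes $\alpha_l$ to its first input and $y-\alpha_l$ to its second. The resulting vector of values is a linear function of $\alpha$, and every $y^j$ lies in its image. Hence $N\le P+1$. ∎

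**Theorem 2 (Pooling Theorem).** *Every CG network that detects the gap of $z_k$ has at least $2^k+k+1$ round-down nodes and at least $2^k+k$ pooling nodes. There is a CG network with $2^k+O(k)$ nodes of each of these two kinds that represents $z_k$ on $\mathbb Z^m_+$.*

*Proof.* We apply Theorem 1 to the following pairs, in this order:

1. the $2^k$ pairs $(U_S,\gamma^*)$;
2. the $k$ pairs $(V\setminus\{p_i,q_i\},\ e_s+e_{u_i})$;
3. the pair $(V,e_s)$.

Since $k\ge2$, deleting $p_i$ and $q_i$ leaves exactly two components, one of which is $\{u_i\}$. By Lemma 3, no listed vector lies in the lattice of its own pair. Also by Lemma 3, the lattice of a pair of type 2 or 3 contains the vectors of all earlier pairs.

It remains to compare two sets $S\ne S'$. By symmetry, assume that $i\in S\setminus S'$. The edges $sp_i,p_iu_i$ lie in $G[U_S]$, and the edges $u_iq_i,q_it$ lie in $G[U_{S'}]$. Their columns add up to $\gamma^*+2(e_{p_i}+e_{u_i}+e_{q_i})$, so $\gamma^*\in L_S+L_{S'}$. This proves the lower bounds.

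For the upper bound use (3), computing each $\Lambda_i$ only once. ∎

**Corollary 1.** *The rank $\rho$ of $z_k$ satisfies $k<\rho\le k+O(\log k)$. Every CG network for $z_k$ on $\mathbb Z^m_+$ has at least $2^{\rho-O(\log\rho)}$ round-down nodes.*

*Proof.* Theorem 2 gives $2^\rho>2^k$. The function $z_k^+$ and each $T_S$ have rank $O(\log k)$, and the minimum over $S$ in (3) takes $k$ further levels. ∎

### 3.1 The Effect of Bias Terms

We now allow linear nodes to be affine. With non-negative weights every node is still non-decreasing, although it need not be superadditive.

**Proposition 2.** *If non-negative biases are allowed, $z_k$ is represented on $\mathbb Z^m_+$ by $O(k)$ affine, sum, pooling and round-down nodes with non-negative weights. For $K\ge1$, it is represented on $\{0,\dots,K\}^m$ by a ReLU network with skip connections and $O(k\log(kK))$ neurons.*

*Proof.* For $0\le j\le k$ and $\epsilon\in\{0,1\}$, let
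$$H_j^\epsilon:=\min_{S\subseteq[j]}\Big\{\Big\lfloor\frac{\beta(C_S)+\epsilon}2\Big\rfloor+\sum_{i\in S}\beta_{q_i}+\sum_{i\in[j]\setminus S}\big(\Lambda_i+\tfrac12\beta_{p_i}\big)\Big\}.$$
Then $H_0^\epsilon=\lfloor(\beta_s+\epsilon)/2\rfloor$ and $\min_ST_S=H_k^0+\beta_t/2$. Checking parities shows that all integers $x,y$ satisfy
$$\Big\lfloor\frac{x+y}2\Big\rfloor=\min\Big\{\Big\lfloor\frac x2\Big\rfloor+\Big\lfloor\frac{y+1}2\Big\rfloor,\ \Big\lfloor\frac{x+1}2\Big\rfloor+\Big\lfloor\frac y2\Big\rfloor\Big\}.$$
Put $y=\beta_{p_j}+\beta_{u_j}+\epsilon$ and separate the cases $j\notin S$ and $j\in S$. This gives
$$H_j^\epsilon=\min\Big\{H_{j-1}^\epsilon+\Lambda_j+\tfrac12\beta_{p_j},\ \ H_{j-1}^0+\Big\lfloor\frac{y+1}2\Big\rfloor+\beta_{q_j},\ \ H_{j-1}^1+\Big\lfloor\frac y2\Big\rfloor+\beta_{q_j}\Big\}.$$
Together with Proposition 1, this recursion proves the first claim.

On the box, every round-down in this network has the form $\lfloor y/2\rfloor$ for an integer $0\le y\le2^B$, where $B=O(\log(kK))$. We compute the parity of $y$ by folding, as in [11]. The maps $y\mapsto|y-2^j|$, applied for $j=B-1,\dots,1$, preserve parity and end at some $y'\in\{0,1,2\}$. The parity is $1-|y'-1|$, and $\lfloor y/2\rfloor$ is a linear function of $y$ and its parity. Each absolute value and each minimum takes $O(1)$ ReLU neurons. ∎

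### 3.2 Bounded Domains

The bound on pooling nodes needs an unbounded domain. Indeed, let $g,h$ be integer-valued with $|g-h|<B$ for an integer $B$. Starting from $x=g$, the step $x\leftarrow\lfloor(1-1/B)x+h/B\rfloor$ lowers $x$ by one if $x>h$ and otherwise leaves it unchanged. So $B$ steps compute $\min\{g,h\}$ without pooling.

The bound on round-down nodes survives. Fix an integer $D\ge0$, let $E_S$ be the set of non-loop edges of $G[U_S]$, and put
$$b^S:=\gamma^*+4D\sum_{vw\in E_S}(e_v+e_w).$$
The entries of $b^S$ are at most $4Dk+1$. Since $b^S\notin L_S$, we have $z_k(b^S)<z_{LP}(b^S)$.

**Theorem 3.** *Consider a CG network with $N$ round-down nodes, at most $D$ of which lie on any directed path. Suppose that its output $f$ satisfies $f(a)\ge1$ for every column $a$ of $A$. Then $f(b^S)<z_{LP}(b^S)$ for at most $N$ of the $2^k$ sets $S$.*

*Proof.* Define the *signature* of a round-down node $g$ to be $\{i\mid g(2e_{u_i})\equiv g(2e_s)\pmod 2\}$. Fix a set $S$ that is the signature of no round-down node. We show that $f(b^S)\ge z_{LP}(b^S)$.

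For $\theta\in\mathbb R^{E_S}$ with $\|\theta\|_\infty\le D$, define $x(\theta)\ge0$ as follows. An edge $vw\in E_S$ has value $2D+2\theta_{vw}$. The loop at $v\in U_S$ has value $\gamma^*_v/2+\sum_{w:\,vw\in E_S}(D-\theta_{vw})$. All other columns have value zero. Then $Ax(\theta)=b^S$.

For a node $g$, let $\Phi_g(\theta):=\sum_a g(a)\,x_a(\theta)$, where $a$ ranges over the columns. Let $D_g$ be the largest number of round-down nodes on a path ending at $g$, including $g$ itself. We claim that
$$\Phi_g(\theta)\le g(b^S)\qquad\text{whenever }\|\theta\|_\infty\le D-D_g. \tag{5}$$

Linear nodes satisfy (5) with equality. The claim passes to sum nodes by linearity, and to pooling nodes because $x(\theta)\ge0$. Now let $g=\lfloor h\rfloor$. By induction, $\Phi_g\le\Phi_h\le h(b^S)$ on the cube of radius $D-D_g+1$. The function $\Phi_g$ is affine, and its slope in $\theta_{vw}$ is the integer
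$$2g(e_v+e_w)-g(2e_v)-g(2e_w).$$

*Case 1: Some slope is non-zero.* From any $\theta$ in the cube of radius $D-D_g$, a suitable unit step increases $\Phi_g$ by at least $1$ and stays in the larger cube. Hence $\Phi_g(\theta)\le h(b^S)-1<g(b^S)$.

*Case 2: All slopes vanish.* Then the parity of $g(2e_v)$ is constant on each component of $G[U_S]$. If it differed between the two components, $g$ would have signature $S$. So $g(2e_s)+g(2e_t)$ is even. Evaluating at $\theta=(D,\dots,D)$ shows that $\Phi_g$ is the constant
$$4D\sum_{vw\in E_S}g(e_v+e_w)+\tfrac12\big(g(2e_s)+g(2e_t)\big).$$
This is an integer not exceeding $h(b^S)$, so it does not exceed $g(b^S)$.

This proves (5). At the output we obtain $f(b^S)\ge\Phi_f(0)\ge\sum_ax_a(0)=z_{LP}(b^S)$. ∎

The hypothesis $f(a)\ge1$ is the dual feasibility condition imposed in the training problem of [1, Section 4.1], so Theorem 3 applies to every feasible solution of that problem.

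**Corollary 2.** *For $K\ge2$, a CG network that represents $z_k$ on $\{0,\dots,K\}^m$ has at least $\min\{2^k,K/(4k)\}$ round-down nodes.*

*Proof.* Suppose it has $N<2^k$ such nodes, and take $D=N$. The columns lie in the box, so Theorem 3 applies and gives a point $b^S$ at which the network differs from $z_k$. This point is outside the box, so $4Nk+1>K$, that is, $4Nk\ge K$. ∎

For $K=k2^{k+2}$ the lower bound is $2^k$, while Proposition 2 gives a ReLU network with $O(k^2)$ neurons.

## 4 Activation Theorem for the IP Value Function

We now allow arbitrary activations. Fix a rational superadditive network that detects the gap of $z_k$. For each $S\subseteq[k]$, the output is $(U_S,\gamma^*)$-deficient. By Lemma 2(a)–(c), the first node with this property is an activation node $g=\varphi(h_1,\dots,h_r)$. We say that $g$ *serves $S$ with type $I$*, where
$$I:=\{i\in[r]\mid h_i\text{ is }U_S\text{-additive}\}.$$
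By the choice of $g$, none of its inputs is $(U_S,\gamma^*)$-deficient.

We will bound the number of sets that one node can serve. The first step shows that the inputs outside $I$ can be ignored in (1), because they gain an unlimited surplus deep inside the face.

**Lemma 4.** *Let $g$ serve $S$ with type $I$. Let $\delta\in L_S\cup(\gamma^*+L_S)$, and let $(\beta^j)$ be a finite, possibly empty, list in $\mathbb Z^m_+$ such that*
$$\sum_jh_i(\beta^j)=\ell_{h_i}(\delta)\quad\text{for all }i\in I.$$
*Then $\sum_jg(\beta^j)\le\ell_g(\delta)$. The inequality is strict if $\delta\in\gamma^*+L_S$.*

*Proof.* Write $\delta=\epsilon\gamma^*+\mu^+-\mu^-$ with $\epsilon\in\{0,1\}$ and $\mu^\pm\in M_S$. The inputs in $I$ are additive and not deficient. By Lemma 1, there is a single $\mu^0\in M_S$ such that $h_i=\ell_{h_i}$ on $\epsilon\gamma^*+\mu^0+M_S$ for all $i\in I$. For each $i\notin I$, choose $\nu_i,\nu_i'\in M_S$ with $h_i(\nu_i+\nu_i')>h_i(\nu_i)+h_i(\nu_i')$. For a positive integer $l$, put
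$$\nu:=\sum_{i\notin I}(\nu_i+\nu_i'),\qquad\beta:=\epsilon\gamma^*+\mu^++\mu^0+l\nu .$$

Extend the list $(\beta^j)$ by $\mu^-$, $\mu^0$ and $l$ copies of each $\nu_i$ and each $\nu'_i$. The new members lie in $M_S$ and add up to $\beta-\delta$.

For $i\in I$, the sum of $h_i$ over the extended list is $\ell_{h_i}(\delta)+\ell_{h_i}(\beta-\delta)=h_i(\beta)$. For $i\notin I$, we have
$$h_i(\beta)\ge h_i(\epsilon\gamma^*+\mu^++\mu^0)+l\,h_i(\nu),\qquad h_i(\nu)>\sum_{i'\notin I}\big(h_i(\nu_{i'})+h_i(\nu'_{i'})\big).$$
So for large $l$, each such $h_i(\beta)$ exceeds the sum of $h_i$ over the extended list. Now (1) and Lemma 1 give
$$\sum_jg(\beta^j)+\ell_g(\beta-\delta)\le g(\beta)\le\ell_g(\beta).$$
If $\epsilon=1$, the last inequality is strict because $g$ is deficient. ∎

Fix $g$ and $I$, and let $\mathcal F$ be the family of sets that $g$ serves with type $I$. As the network is rational,
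$$\pi(\delta):=\big((\ell_{h_i}(\delta))_{i\in I},\ \ell_g(\delta)\big)$$
defines a linear map $\mathbb Q^V\to\mathbb Q^I\times\mathbb Q$. Let $W_S:=\pi(\mathbb Q^{U_S})$.

**Lemma 5.** *For $S,S'\in\mathcal F$, we have*

*(a) $\dim W_S\le|I|$;*

*(b) $\pi(\gamma^*)\ne0$;*

*(c) $\pi(e_v)\notin W_S$ for every $v\in U_{S'}\setminus U_S$.*

*Proof.* (a) Suppose that $\delta\in\mathbb Q^{U_S}$ satisfies $\ell_{h_i}(\delta)=0$ for all $i\in I$. After scaling, $\delta\in2\mathbb Z^{U_S}\subseteq L_S$. Lemma 4, applied to $\delta$ and to $-\delta$ with the empty list, gives $\ell_g(\delta)=0$. So the projection of $W_S$ onto $\mathbb Q^I$ is injective.

(b) Otherwise, Lemma 4 applied to $\gamma^*$ and the empty list would give $0<0$.

(c) Suppose that $\pi(e_v)=\pi(w)$ with $w\in\mathbb Q^{U_S}$, and choose an integer $l\ge1$ such that $lw$ is integral. Consider first the case $v=q_j$, so that $j\in S\setminus S'$. Take the list consisting of $e_{u_j}+e_v$, of $e_v+e_t$, and of $l-1$ copies of $2e_v$. Its members lie in $M_{S'}$, where $g$ and the $h_i$ with $i\in I$ agree with their linear functions. Hence the sum of $((h_i)_{i\in I},g)$ over the list equals
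$$\pi(e_{u_j}+e_t+2l\,e_v)=\pi(\delta),\qquad\text{where }\delta:=e_{u_j}+e_t+2l\,w .$$
The vertices $u_j$ and $s$ lie in the same component of $G[U_S]$, so $\delta\in\gamma^*+L_S$. Lemma 4 now gives $\ell_g(\delta)<\ell_g(\delta)$, a contradiction. The case $v=p_j$ is the same with $s$ and $t$ exchanged. ∎

**Theorem 4 (Activation Theorem).** *If a rational superadditive network detects the gap of $z_k$, and its activation nodes have arities $r_1,\dots,r_N$, then*
$$\sum_{j=1}^N\frac{3^{r_j}-1}{2}\ \ge\ 2^k .$$
*Conversely, for $0\le j\le k$, some rational superadditive network represents $z_k$ on $\mathbb Z^m_+$ with $2^{k-j}+O(k)$ activation nodes of arity at most $3j+1$.*

*Proof.* Fix $g$, $I$ and $\mathcal F$ as above, and suppose that $\mathcal F\neq\emptyset$. For a non-empty subfamily $\mathcal E\subseteq\mathcal F$, let $W(\mathcal E)$ be the span of the vectors $\pi(e_v)$ with $v\in\bigcap_{S\in\mathcal E}U_S$. We show by induction on $|\mathcal E|$ that
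$$|\mathcal E|\le2^{\,|I|-\dim W(\mathcal E)}. \tag{6}$$

For $|\mathcal E|=1$ this is Lemma 5(a). Otherwise, choose an index $i$ on which the members of $\mathcal E$ disagree. Split $\mathcal E$ into the family $\mathcal E_1$ of sets containing $i$ and the remaining family $\mathcal E_0$. The space $W(\mathcal E_1)$ contains both $W(\mathcal E)$ and $\pi(e_{p_i})$. For any $S\in\mathcal E_0$, Lemma 5(c) gives $\pi(e_{p_i})\notin W_S\supseteq W(\mathcal E)$. Thus $\dim W(\mathcal E_1)>\dim W(\mathcal E)$. Using $q_i$ in the same way, $\dim W(\mathcal E_0)>\dim W(\mathcal E)$. Adding the two inductive bounds proves (6).

By Lemma 5(b), $\dim W(\mathcal F)\ge1$. Therefore $I\ne\emptyset$ and $|\mathcal F|\le2^{|I|-1}$. A node of arity $r$ consequently serves at most
$$\sum_{\emptyset\ne I\subseteq[r]}2^{|I|-1}=\frac{3^r-1}2$$
sets. Each of the $2^k$ sets is served by some node, which proves the lower bound.

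For the converse, regard $H_j^0$ as a function $\varphi$ of $\beta_s$ and the $3j$ entries on the first $j$ triangles. Its definition involves no biases and only non-negative rational weights, so $\varphi$ is an admissible activation. For $S'\subseteq\{j+1,\dots,k\}$, the minimum of $T_S$ over all $S$ with $S\setminus[j]=S'$ equals
$$\varphi\big(\beta(C_{S'}),(\beta_{p_i},\beta_{u_i},\beta_{q_i})_{i\le j}\big)+\tfrac12\beta_t+\sum_{i\in S'}\beta_{q_i}+\sum_{i>j,\ i\notin S'}\big(\Lambda_i+\tfrac12\beta_{p_i}\big).$$
Substituting these $2^{k-j}$ expressions into (3) gives the network. ∎

The following example shows that the lower bound for gap detection needs both rationality and the unbounded domain.

**Example 1.** Let $\omega\in(0,\frac12)^V$ have entries that are linearly independent over $\mathbb Q$. For $y\ge0$, define
$$\varphi(y):=\max\{\omega^T\mu\mid\mu\in M_V,\ \omega^T\mu\le y\}.$$
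This function is non-decreasing and superadditive, and the multiples of $2e_s$ show that $y-1<\varphi(y)\le y$. Moreover, $\varphi(\omega^T\beta)=\omega^T\beta$ exactly when $\beta\in M_V$. Hence
$$\tfrac12\beta(V)+\big\lfloor\varphi(\omega^T\beta)-\omega^T\beta\big\rfloor$$
detects the gap with two univariate activations. On a fixed box, only finitely many inequalities $\omega^T\mu\ne\omega^T\beta$ are relevant, so a nearby rational vector does the same there.

## 5 Conclusion and Future Research

We have exhibited $b$-matching programs for which the least numbers of round-down nodes and of pooling nodes in a CG network are both $2^k+\Theta(k)$. In rational networks, an exponential lower bound holds for all superadditive activations of arity up to $m/5$. The same value functions have monotone networks of linear size, so the cost comes from requiring superadditivity at every node.

Two questions remain. Example 1 detects the gap but does not compute $z_k$, and we do not know whether irrational weights combined with arbitrary activations allow a small exact representation. It would also be useful to find an architecture that admits the recursion of Proposition 2 while keeping an efficient test that its output is a valid bound.

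## References

[1] T. Anh-Nguyen, J. Huchette, and A. J. Schaefer. Representing integer program value functions with neural networks. *Optimization Online* preprint, 2024.

[2] A. Basu, K. Martin, C. T. Ryan, and G. Wang. Mixed-integer linear representability, disjunctions, and Chvátal functions: modeling implications. *arXiv:1711.07028*, 2017.

[3] C. E. Blair and R. G. Jeroslow. The value function of an integer program. *Mathematical Programming*, 23:237–273, 1982.

[4] D. Chételat and A. Lodi. Continuous cutting plane algorithms in integer programming. *arXiv:2204.09122*, 2022.

[5] V. Chvátal, W. Cook, and M. Hartmann. On cutting-plane proofs in combinatorial optimization. *Linear Algebra and its Applications*, 114/115:455–499, 1989.

[6] R. E. Gomory. On the relation between integer and noninteger solutions to linear programs. *Proceedings of the National Academy of Sciences*, 53(2):260–265, 1965.

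[7] C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. *arXiv:2411.03006*, 2024.

[8] C. Hertrich and M. Stargalla. Tropical circuits with scalar multiplication gates. *arXiv:2607.11540*, 2026.

[9] S. Hoşten and R. R. Thomas. Gomory integer programs. *arXiv:math/0106031*, 2001.

[10] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29(3):874–897, 1982.

[11] G. F. Montúfar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. *Advances in Neural Information Processing Systems*, 27, 2014.

[12] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[13] P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic*, 62(3):981–998, 1997.
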